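\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{prb}{Problem}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{The limits of greedy sparsification of sums of positive semidefinite matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

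\begin{document}

\begin{abstract}
Suppose that $\id_d$ is a convex combination of positive semidefinite matrices of norm at most $M$. A known greedy rule approximates $\id_d$ within $\e$ by an average of $O(M\e^{-2}\ln d)$ of them. We consider all deterministic rules that choose the next matrix by minimizing an arbitrary function of the candidate and of the earlier choices.

Let $r\le d/2$ divide $d$, let $M=d/r$, and let $(\ln d)/\sqrt{dr}\le\e\le c$, where $c>0$ is an absolute constant. For every such rule we construct a fixed input, consisting of rank-$r$ projections multiplied by $M$, on which the error exceeds $\e$ at every step
\[
k\le c\,\frac{M\ln(\e^2dr)}{\e^2},
\]
although $M$ members of the input have average exactly $\id_d$. In particular, no such rule attains the Kadison--Singer bound in rank one. For general inputs with $M\ge2$, fixed $\gamma\in(0,1)$ and large $d$, the order $M\e^{-2}\ln d$ is optimal among these rules whenever $d^{-1+\gamma}\le\e\le c$. The exponent $-1$ is sharp: for a prescribed number of steps, we give a rule that needs only $O(Md\,\e^{-1}\ln(2d/\e))$ terms.
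\end{abstract}

\maketitle

\section{Introduction}

Many constructions in convexity and numerical linear algebra replace a long sum of matrices by a short one. The simplest deterministic way to do so is to collect the summands one at a time, always taking the one that looks best. We ask how much such a procedure can achieve when all summands must receive the same weight.

Write $[m]=\{1,\dots,m\}$, and let $\norm{\cdot}$ be the operator norm. An \emph{input} is a family of real $d\times d$ matrices $A_1,\dots,A_m\succeq0$ such that, for some $\lambda_1,\dots,\lambda_m\ge0$,
\begin{equation}\label{eq:input}
\sum_{i\in[m]}\lambda_i=1,\qquad \sum_{i\in[m]}\lambda_iA_i=\id_d,\qquad \norm{A_i}\le M\quad\text{for all }i\in[m].
\end{equation}
The \emph{error at step $k$} of a sequence of indices $i_1,i_2,\dots$, with repetitions allowed, is
\[
\mathrm{err}_k:=\Big\|\frac1k\sum_{l\in[k]}A_{i_l}-\id_d\Big\|.
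\]

Random sampling reaches error $\e$ after $O(M\e^{-2}\ln d)$ steps, by the work of Rudelson \cite{Rud99} and Oliveira \cite{Oli10}. This bound was derandomized by Wigderson and Xiao \cite{WX08}, and by Zouzias \cite{Zou12} through greedy minimization of a matrix hyperbolic cosine. Ivanov \cite[Theorem 1.1]{Iva26} let the parameter of that potential vary with $k$ and obtained one greedy sequence with
\begin{equation}\label{eq:ivanov}
\mathrm{err}_k\le
\begin{cases}
2M\ln(2d)/k,& k\le M\ln(2d),\\
3\sqrt{M\ln(2d)/k},& k>M\ln(2d).
\end{cases}
\end{equation}

The known lower bounds come from inputs that have no short approximation at all. Ivanov, Nasz\'odi and Polyanskii \cite[Theorem 1.2]{INP20} found diagonal inputs that require on the order of $M\e^{-1}\ln d$ terms. Klein and Young \cite{KY15} obtained the order $M\e^{-2}\ln d$ for packing and covering problems, which also correspond to diagonal matrices, in a restricted range of parameters.

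No such example exists in rank one. For $A_i=d\,u_i\otimes u_i$ with unit vectors $u_i$, Friedland and Youssef \cite{FY19} deduced from the solution of the Kadison--Singer problem \cite{MSS15} that $O(d/\e^2)$ terms suffice. Signing theorems without a dimensional logarithm are now also available in bounded rank, with efficient algorithms that work on the whole family at once \cite{JSS26,Kat26}. Moreover, if unequal weights are allowed, the barrier potential of Batson, Spielman and Srivastava \cite{BSS14} removes the logarithm one summand at a time. One might therefore expect a better potential to improve \eqref{eq:ivanov}, at least in low rank, or on inputs that have a short exact representation of $\id_d$. We rule this out for the following class of procedures.

\begin{dfn}\label{dfn:greedy}
A \emph{greedy rule} in dimension $d$ assigns to every finite, possibly empty, sequence of positive semidefinite $d\times d$ matrices a linear order on the set of all such matrices. At step $k$ it chooses the member $A_{i_k}$ of the input that is least in the order assigned to $(A_{i_1},\dots,A_{i_{k-1}})$.
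\end{dfn}

This is a version, with repetitions, of the adaptive priority algorithms of Borodin, Nielsen and Rackoff \cite{BNR03}. It covers the minimization of any function of the candidate and of all earlier choices, with ties broken by a fixed order on matrices. In particular, it covers the rule behind \eqref{eq:ivanov}. The function need not be convex, spectral or computable, and it may depend on $d$, $M$, $\e$ and the intended number of steps. It may not depend on random bits, on the weights $\lambda_i$, or on the other members of the input that have not been chosen.

\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $r\le d/2$ be a divisor of $d$, let $M=d/r$, and let
\[
\frac{\ln d}{\sqrt{dr}}\le\e\le c.
\]
For every greedy rule there are $m\le3d^2$ orthogonal projections $P_1,\dots,P_m$ of rank $r$ in $\R^d$ such that:
\begin{enumerate}
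\item[(i)] the matrices $A_i=MP_i$ satisfy \eqref{eq:input} with all $\lambda_i>0$;
\item[(ii)] some $M$ of the matrices $A_i$ have average exactly $\id_d$;
\item[(iii)] on this input the rule has
\[
\mathrm{err}_k>\e\qquad\text{for every }\ 1\le k\le c\,\frac{M\ln(\e^2dr)}{\e^2}.
\]
\end{enumerate}
\end{thm}

For $r=1$ the input is a John decomposition that contains an orthonormal basis. For fixed $r$ and $\e$, the rule needs on the order of $d\ln d$ steps. So no greedy rule attains the bound of \cite{FY19}, or the fixed-rank bound $C_rd/\e^2$ proposed in \cite[Conjecture 1.1]{Iva26}. That conjecture concerns existence, and our theorem does not contradict it.

The theorem can also be read at a given step. Fix $\gamma\in(0,1)$, let $d$ be large, and let $M\ln d\le k\le d^{2-\gamma}$. We may then take $\e=c\sqrt{\gamma M(\ln d)/k}$. Thus, in every rank $r$ as above, no greedy rule improves the guarantee \eqref{eq:ivanov} at step $k$ by more than a factor depending on $\gamma$.

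For general inputs, let $N(d,M,\e)$ be the least $N$ for which some greedy rule has $\mathrm{err}_N\le\e$ on all inputs \eqref{eq:input}. The same construction gives the following.

\begin{cor}\label{cor:general}
There is an absolute constant $c>0$ such that for $\gamma\in(0,1)$, $d\ge d_0(\gamma)$, $M\ge2$ and $d^{-1+\gamma}\le\e\le c$,
\[
c\gamma\,\frac{M\ln d}{\e^2}\le N(d,M,\e)\le10\,\frac{M\ln(2d)}{\e^2}.
\]
\end{cor}

The exponent $-1$ in this range cannot be lowered.

\begin{thm}\label{thm:upper}
There is an absolute constant $C$ with the following property. If $d\ge2$, $M\ge1$, $0<\e\le1$, and $N$ is an integer with
\[
N\ge C\,\frac{Md}{\e}\,\ln\frac{2d}{\e},
\]
then there is a greedy rule, depending on $d,M,\e$ and $N$, with $\mathrm{err}_N\le\e$ on every input \eqref{eq:input}.
\end{thm}

For $\e\le d^{-1-\gamma}$ this saves a factor of order at least $d^\gamma$ over the number of steps given by \eqref{eq:ivanov}. We make no claim about the running time of this rule or about its error before step $N$.

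Logarithmic losses are familiar from online problems, such as Spencer's balancing game \cite{Spe86} and online load balancing \cite{ANR95}, where the available options change from round to round. Here the input is fixed, so each of its members is available at every step and can be reused at will. The rule of Theorem~\ref{thm:upper} exploits this, and the main difficulty in Theorem~\ref{thm:main} is to make it useless. We maintain a certificate with respect to which every matrix chosen so far is either invisible or biased in one common direction. The certificate is changed only in ways that preserve the old biases.

Two questions remain open.

\begin{prb}
Does Theorem~\ref{thm:main} hold for randomized rules, if the input must be fixed before the random bits are drawn? Can one greedy rule achieve the bound of Theorem~\ref{thm:upper} at all steps simultaneously?
\end{prb}

Section~\ref{sec:game} reduces lower bounds for greedy rules to a game and treats a simple example. Theorem~\ref{thm:main} and Corollary~\ref{cor:general} are proved in Section~\ref{sec:main}, and Theorem~\ref{thm:upper} in Section~\ref{sec:upper}. The reduction itself is proved in Section~\ref{sec:transfer}.

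\section{The deletion game and the transfer principle}\label{sec:game}

For symmetric matrices we put $\ip{X}{Y}=\tr(XY)$, and $\norm{\cdot}_p$ is the Schatten $p$-norm. The letter $C$ denotes absolute constants whose value may change from line to line.

Let $r\le d/2$ divide $d$, and let $\mathcal P$ be the set of orthogonal projections of rank $r$ in $\R^d$. A \emph{resolution} is a set of $d/r$ members of $\mathcal P$ with sum $\id_d$.

The \emph{deletion game} starts with $\mathcal A_0=\mathcal P$. In round $k$ the adversary names an \emph{allowed set} $\mathcal A_k\subset\mathcal A_{k-1}$, and then the player chooses
\[
P_k\in\mathcal A_k\cup\{P_1,\dots,P_{k-1}\}\cup\{0\}.
\]
So the player may always repeat an earlier choice or pass. We write $S_k=P_1+\dots+P_k$. A strategy of the adversary is \emph{legal} if, in every play, each $\mathcal A_k$ contains a resolution.

\begin{thm}[Transfer principle]\label{thm:transfer}
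Fix a legal strategy, a greedy rule, an integer $K\ge1$, and $M,\delta>0$. There are a set $\mathcal F\subset\mathcal P$ with $|\mathcal F|\le K+2d^2$ and a play $P_1,\dots,P_K$ against the strategy such that:
\begin{enumerate}
\item[(a)] $\mathcal F$ contains a resolution, and $\frac rd\id_d$ is a convex combination of all members of $\mathcal F$ with positive weights;
\item[(b)] the first $K$ choices $MP_1',\dots,MP_K'$ of the rule on the family $M\mathcal F$ satisfy $\norm{P_k'-P_k}\le\delta$.
\end{enumerate}
The same statement holds with $M\mathcal F\cup\{0\}$ in place of $M\mathcal F$.
\end{thm}

Games of this kind are the standard tool for priority algorithms \cite{BNR03,DI09}. The extra work in Section~\ref{sec:transfer} is to deal with infinite allowed sets, which need not have a least element, and to make all weights positive.

\subsection{Motivation for the strategy}

The source of the logarithm can be seen in an elementary strategy, modelled on the load-balancing adversary of Azar, Naor and Rom \cite{ANR95}.

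\begin{prp}\label{prp:warmup}
For every $d\ge2$ and every greedy rule there is an input satisfying \textup{(i)} and \textup{(ii)} of Theorem~\ref{thm:main} with $r=1$, on which the sum of the first $k$ choices has condition number at least $\frac{d}{2k}\ln\frac d2$ for every $k$.
\end{prp}

\begin{proof}
Let $n=\lfloor d/2\rfloor$, and split $[2n]$ into sets $L$ and $H$ of size $n$. During the game, pairs $(i,j)\in L\times H$ are \emph{retired}, which removes $i$ from $L$ and $j$ from $H$. The adversary allows the lines spanned by $e_i\pm e_j$, where $(i,j)$ is in $L\times H$ or is a retired pair. For odd $d$ it also allows the line spanned by $e_d$. When the player chooses $e_i\pm e_j$ with $i\in L$, the adversary retires $(i,j')$, where $j'\in H$ minimizes the diagonal entry $(S_k)_{j'j'}$. The allowed sets decrease, and the strategy is legal because $|L|=|H|$ at all times.

While $L$ is nonempty, $S_ke_i=0$ for $i\in L$. Each choice that causes a retirement raises the mean of the diagonal entries over $H$ by $1/(2|H|)$, and removing a smallest entry does not lower that mean. Hence either $S_k$ is singular, or
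\[
\norm{S_k}\ge\frac12\Big(1+\frac12+\dots+\frac1n\Big)>\frac12\ln\frac d2 .
\]
Apply Theorem~\ref{thm:transfer} with $M=d$, $K=\lceil d\ln d\rceil$ and a sufficiently small $\delta$. For $k\le K$, put $S_k'=P_1'+\dots+P_k'$. In the first case $\lambda_{\min}(S_k')\le K\delta$ and $\norm{S_k'}\ge1$. In the second case $\norm{S_k'}\ge\frac12\ln\frac d2$ and $\lambda_{\min}(S_k')\le k/d$. Both give the claim. For $k>K$ the claim is trivial.
\end{proof}

This argument cannot produce the factor $\e^{-2}$, because it gives up a whole dimension for each new choice. Below, the kernel vector and the heavy coordinate are replaced by two density matrices. The adversary answers a new choice by tilting them by a relative amount of order $\e$. The tilts are pairwise orthogonal, so they accumulate slowly, and about $\e^{-2}$ times as many choices can be absorbed before the support has to be halved. Each tilt must also be orthogonal to the constraints created by earlier choices. There are on the order of $d^2$ directions available, which explains why the construction lasts for almost $d^2$ steps.

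\section{Proof of the main theorem}\label{sec:main}

We prove the following statement about the game.

\begin{thm}\label{thm:strategy}
There is an absolute constant $c_1>0$ such that, if $(\ln d)/\sqrt{dr}\le\e\le c_1$, the adversary has a legal strategy with the following property. In every play, for all $k\ge1$ and $\tau>0$,
\[
\norm{S_k-\tau\id_d}\le2\e\tau\qquad\Longrightarrow\qquad\tau>c_1\,\frac{\ln(\e^2dr)}{\e^2}.
\]
\end{thm}

Since $\e\ge(\ln d)/d$, a small $c_1$ forces $d$ to be large. In this section $o(1)$ denotes a quantity that tends to zero as $d\to\infty$, uniformly in $r$, $\e$ and the play.

\subsection{Auxiliary estimates}

We use concentration of measure on products of rotation groups; see \cite[Theorem 5.17]{Mec19}.

\begin{prp}\label{prp:conc}
Let $O$ be a block diagonal matrix whose blocks are independent Haar-distributed elements of special orthogonal groups, each of size at least $\nu\ge4$. If $f$ is $L$-Lipschitz with respect to $\norm{\cdot}_2$, then
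\[
\PP\big(|f(O)-\EE f(O)|>t\big)\le2\exp\Big(-\frac{\nu t^2}{CL^2}\Big)\qquad\text{for all }t>0.
\]
In particular, the variance of $f(O)$ is at most $CL^2/\nu$.
\end{prp}

The next lemma replaces a tilted density by the uniform density on a subspace of half the dimension. It uses a randomly rotated Halmos dilation \cite{Hal50}.

\begin{lem}\label{lem:halving}
Let $H\subset E\subset\R^n$ be subspaces of dimensions $h\ge4$ and $2h$, and let $\Pi$ be the projection onto $E$. Let $X$ be a symmetric matrix with range in $H$, with $\tr X=0$ and $\norm X\le1$. Let $\mathcal T$ be a set of at most $3n^2$ symmetric matrices. Then there is a projection $\Pi'$ onto an $h$-dimensional subspace of $E$ such that
\[
|\ip{2\Pi'-\Pi-X}{Q}|\le C\sqrt{\frac{\ln n}{h}}\,\norm Q_2\qquad\text{for all }Q\in\mathcal T.
\]
\end{lem}

\begin{proof}
Identify each of $H$ and $E\ominus H$ with $\R^h$. For a Haar-distributed $O\in SO(h)$, define on $E$ the matrix
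\[
\Sigma=\begin{pmatrix}\id_h&0\\0&O\end{pmatrix}
\begin{pmatrix}X&\sqrt{\id_h-X^2}\\ \sqrt{\id_h-X^2}&-X\end{pmatrix}
\begin{pmatrix}\id_h&0\\0&O^{T}\end{pmatrix}.
\]
It is a symmetric involution of $E$ with trace zero, so $\Pi'=(\Pi+\Sigma)/2$ is a projection of rank $h$. Since $\EE O=0$ and $\EE\,OXO^T=\frac{\tr X}{h}\id_h=0$, we have $\EE\Sigma=X$. The function $O\mapsto\ip{\Sigma}{Q}$ is $2\norm Q_2$-Lipschitz. Proposition~\ref{prp:conc} and a union bound finish the proof.
\end{proof}

\subsection{The strategy}

Let $s$ be the largest power of two not exceeding $r$, and let $n$ be $s$ times the largest power of two not exceeding $d/(2r)$. Then $2n\le d$ and $ns>dr/16$. Set
\[
\eta:=40000\,\e,\qquad\Lambda:=\eta^2ns,\qquad J:=\Big\lfloor\frac{\log_2\Lambda}{12}\Big\rfloor,\qquad\omega:=\sqrt{\frac{8^J\ln n}{\Lambda}}.
\]
We may assume that $\eta\le1/8$. Then $\ln^2d\le\e^2dr\le\Lambda\le n^2$. It follows that $J\to\infty$, that $J\le\ln n$, and that $\omega\le\Lambda^{-1/8}=o(1)$. For $0\le j\le J$ put
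\[
n_j:=\frac n{2^j},\qquad s_j:=\min\{s,n_j\},\qquad\ell_j:=\Big\lceil\frac{n_j}{64\eta^2s_j}\Big\rceil,\qquad\text{and}\qquad\ell:=\sum_{j<J}\ell_j .
\]
These numbers satisfy
\begin{equation}\label{eq:sizes}
n_J\ge n^{5/6},\qquad\frac{s_j}{n_j}\ge\frac sn,\qquad\ell\le\frac{Jn}{\eta^2s}=\frac{Jn^2}{\Lambda}\le\omega^2n_J^2\le n^2 .
\end{equation}

Write $\R^d=\R^n\oplus\R^n\oplus\R^{d-2n}$. For a symmetric matrix $P$ with blocks $P^{ab}$ in this decomposition, define the $n\times n$ matrices
\[
U(P):=P^{11}+P^{22},\qquad V(P):=P^{12}+P^{21}.
\]
For $x\in\R^n$ and $x_\pm=(x,\pm x,0)$ we have
\begin{equation}\label{eq:UV}
x^T\big(U(P)\pm V(P)\big)x=x_\pm^TPx_\pm .
\end{equation}
In particular, if $P$ is a projection, then $-U(P)\preceq V(P)\preceq U(P)$ and $0\preceq U(P)\preceq2\,\id_n$.

The strategy runs in stages $j=0,\dots,J-1$. During stage $j$ the adversary keeps:
\begin{itemize}
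\item a subspace $E_j\subset\R^n$ of dimension $n_j$, with projection $\Pi_j$, and an arbitrary fixed subspace $H_j\subset E_j$ of dimension $n_j/2$;
\item a symmetric matrix $X$ with range in $H_j$, equal to $0$ at the start of the stage;
\item a list $\mathcal T$ of symmetric matrices, called \emph{tests}, which is never shortened.
\end{itemize}
Initially $E_0=\R^n$ and $\mathcal T$ is empty. The \emph{certificate} is
\[
\rho:=\frac{\Pi_j+X}{n_j}.
\]
We write $U_j(P)=\Pi_jU(P)\Pi_j$ and $V_j(P)=\Pi_jV(P)\Pi_j$.

\medskip\noindent\textbf{Positions.}
A new \emph{position} arises at the start of each stage, and after each move (defined below) that does not end the stage. In a new position, let $F$ be the projection onto the span of those eigenvectors of $X$ in $H_j$ whose eigenvalues lie in $[-1/4,1/4]$. The adversary appends $F$ to $\mathcal T$ and sets
\[
\mathcal W:=\{\Delta=\Delta^T:\ \Delta=F\Delta F,\ \ip\Delta X=0,\ \ip\Delta Q=0\text{ for all }Q\in\mathcal T\}.
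\]
Call $P\in\mathcal P$ \emph{idle} if $U_j(P)=0$; then also $V_j(P)=0$. Call $P$ \emph{tiltable} if $\tr U_j(P)=s_j$ and there is $\Delta\in\mathcal W$ with
\begin{equation}\label{eq:tilt}
\norm\Delta\le\frac14,\qquad\norm\Delta_2^2\le\eta^2s_j,\qquad\ip{\Pi_j+X+\Delta}{V_j(P)}\ge20\,\e s_j .
\end{equation}
The adversary deletes from the allowed set every projection that is neither idle nor tiltable.

\medskip\noindent\textbf{Moves.}
If the player passes, repeats an earlier choice, or chooses an idle projection, nothing changes. Any other choice $P$ is tiltable, and we call it a \emph{move}. The adversary then takes $\Delta$ as in \eqref{eq:tilt}, replaces $X$ by $X+\Delta$, and afterwards appends $U_j(P)$ and $V_j(P)$ to $\mathcal T$.

\medskip\noindent\textbf{End of a stage.}
Stage $j$ ends after $\ell_j$ moves. The adversary applies Lemma~\ref{lem:halving} to $H_j$, $E_j$, $X$ and $\mathcal T$, lets $E_{j+1}$ be the range of $\Pi'$, and resets $X$ to $0$. After stage $J-1$ it deletes nothing more, and the certificate stays equal to $\Pi_J/n_J$.

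\medskip
We check that Lemma~\ref{lem:halving} applies. There are at most $\ell$ positions and at most $\ell$ moves, so $|\mathcal T|\le3\ell\le3n^2$. Every $\Delta\in\mathcal W$ has $\tr\Delta=\ip\Delta F=0$. A move changes $X$ only on the range of $F$, which is invariant under $X$ and on which $X$ has norm at most $1/4$. Hence at all times
\begin{equation}\label{eq:invariant}
\tr X=0,\qquad\norm X\le\frac12 .
\end{equation}
In particular, $\rho\succeq0$ and $\tr\rho=1$.

Since $\ip\Delta X=0$ at each move, every position of stage $j$ has $\norm X_2^2\le(\ell_j-1)\eta^2s_j\le n_j/64$. So at most $n_j/4$ eigenvalues of $X$ exceed $1/4$ in absolute value, and
\begin{equation}\label{eq:rankF}
\tr F\ge n_j/4 .
\end{equation}

\subsection{A lower bound at every step}

\begin{lem}\label{lem:stable}
After a test $Q$ has been appended, the absolute values of all later changes of $\ip\rho Q$ add up to at most $C\omega\eta\sqrt s\,\norm Q_2/n$.
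\end{lem}

\begin{proof}
Later moves do not change $\ip\rho Q$, because $\ip\Delta Q=0$. At the end of stage $j$, the certificate changes from $(\Pi_j+X)/n_j$ to $2\Pi_{j+1}/n_j$. By Lemma~\ref{lem:halving}, this changes $\ip\rho Q$ by at most $Cn_j^{-3/2}\sqrt{\ln n}\,\norm Q_2$. The sum over $j<J$ is at most
\[
Cn^{-3/2}\sqrt{8^J\ln n}\,\norm Q_2=Cn^{-3/2}\omega\sqrt\Lambda\,\norm Q_2=C\omega\eta\frac{\sqrt s}{n}\norm Q_2.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:bias}
If $P$ was a move in stage $j$, then at all later times
\[
\ip\rho{U(P)}\ge\frac{s_j}{4n_j}\qquad\text{and}\qquad\ip\rho{V(P)}\ge5\e\ip\rho{U(P)}.
\]
\end{lem}

\begin{proof}
All later certificates have range in $E_j$, so we may replace $U(P)$ and $V(P)$ by the tests $U=U_j(P)$ and $V=V_j(P)$. When they are appended, \eqref{eq:tilt} and \eqref{eq:invariant} give
\[
\frac{s_j}{2n_j}\le\ip\rho U\le\frac{3s_j}{2n_j},\qquad\ip\rho V\ge20\,\e\frac{s_j}{n_j}.
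\]
As $U\pm V\succeq0$, we have $\ip{U+V}{U-V}\ge0$, and so $\norm V_2^2\le\norm U_2^2\le\norm U\tr U\le2s_j$. By Lemma~\ref{lem:stable} and \eqref{eq:sizes}, both values later change by at most
\[
C\omega\eta\frac{\sqrt{ss_j}}{n}\le C\omega\eta\frac{s_j}{n_j}=o(1)\,\e\frac{s_j}{n_j}.
\]
Thus $\ip\rho U$ stays between $s_j/(4n_j)$ and $2s_j/n_j$, and $\ip\rho V$ stays above $10\e s_j/n_j$.
\end{proof}

\begin{lem}\label{lem:time}
If $\tau>0$ and $\norm{S_k-\tau\id_d}\le2\e\tau$, then $\tau\ge J/(768\eta^2)$.
\end{lem}

\begin{proof}
Let $\rho$ be the certificate after round $k$, and put $u=\ip\rho{U(S_k)}$ and $v=\ip\rho{V(S_k)}$. Applying \eqref{eq:UV} to the eigenvectors of $\rho$, we see that both numbers $(u\pm v)/2$ lie in $[(1-2\e)\tau,(1+2\e)\tau]$. Therefore
\begin{equation}\label{eq:uv}
\tau\le u\le3\tau,\qquad v\le4\e\tau .
\end{equation}

Suppose that the last stage has not ended. Then each nonzero summand of $S_k$ was either idle or a move when it was first chosen. Idle summands contribute nothing to $u$ or $v$, because the spaces $E_j$ decrease. Lemma~\ref{lem:bias} applies to each of the other summands, including the repeated ones. Hence $v\ge5\e u\ge5\e\tau$, which contradicts \eqref{eq:uv}.

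So all stages have ended. Every summand of $S_k$ contributes a nonnegative amount to $u$. Counting only the moves, we get
\[
3\tau\ge u\ge\sum_{j<J}\ell_j\,\frac{s_j}{4n_j}\ge\frac{J}{256\eta^2}.\qedhere
\]
\end{proof}

\subsection{A resolution survives}

\begin{lem}\label{lem:legal}
The strategy is legal.
\end{lem}

\begin{proof}
Fix a play up to the moment when some position arises, say in stage $j_*$. We must find a resolution each of whose members is idle or tiltable in every position so far. The play is fixed from now on, and all randomness comes from the construction of the resolution.

\medskip\noindent\textbf{Step 1: a random resolution.}
Split $\R^n$ into the \emph{layers} $D_l=E_l\ominus E_{l+1}$ for $l<j_*$, and $D_{j_*}=E_{j_*}$. Each has dimension at least $n_J$. Split $[n]$ correspondingly into $I_l=[n_l]\setminus[n_{l+1}]$ for $l<j_*$, and $I_{j_*}=[n_{j_*}]$. Let $(f_i)_{i\in I_l}$ be the image of a fixed orthonormal basis of $D_l$ under a Haar-distributed rotation $O_l$ of $D_l$. The rotations are independent, and we put $O=\bigoplus_lO_l$. Let $\pi$ be the permutation of $[n]$ that shifts each $I_l$ cyclically.

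The $2n$ vectors $(f_i,\pm f_{\pi(i)})/\sqrt2$ form an orthonormal basis of $\R^n\oplus\R^n$. Cut $[n]$ into consecutive intervals of length $s$. For each interval $I$ and each sign, take the span of the vectors with $i\in I$ and that sign. This gives $2n/s\le d/r$ mutually orthogonal subspaces of dimension $s$. Enlarge each of them by its own $r-s$ coordinates of $\R^{d-2n}$, and split the remaining $(d/r-2n/s)r$ coordinates into groups of $r$. The projections onto all these subspaces form a resolution. Those coming from the last groups are always idle.

Fix one of the other projections $P$, with interval $I$. Fix also a position, in a stage $j\le j_*$, with its data $X$, $F$ and $\mathcal W$. There are at most $2n\ell\le2n^3$ such pairs. So it suffices to show that $P$ is idle or tiltable in this position with probability at least $1-n^{-4}$.

The space $E_j$ is spanned by $f_1,\dots,f_{n_j}$, and $\pi$ preserves $[n_j]$. Since $s$ and $n_j$ are powers of two, the set $I'=I\cap[n_j]$ is empty or has $s_j$ elements. In the first case $P$ is idle. In the second case $\tr U_j(P)=s_j$, and
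\[
V:=V_j(P)=\pm\sum_{i\in I'}B_i,\qquad B_i:=\frac12\big(f_if_{\pi(i)}^T+f_{\pi(i)}f_i^T\big).
\]
The matrix $V$ has trace zero. It is the symmetric part of a partial isometry of rank $s_j$, so $\norm V\le1$ and $\norm V_2^2\le s_j$.

Let $\mathcal Z$ be the orthogonal complement of $\mathcal W$ in the space of symmetric matrices $\Delta=F\Delta F$. Then $\dim\mathcal Z\le3\ell+1\le4\ell$. Let $W$ and $Z$ be the orthogonal projections of $V$ onto $\mathcal W$ and $\mathcal Z$, so that $FVF=W+Z$. We will show that $\Delta=\eta W$ satisfies \eqref{eq:tilt} with the required probability.

\medskip\noindent\textbf{Step 2: $F$ is large on every layer inside $E_j$.}
For $j\le l\le j_*$, let $\theta_l=\ip{\Pi_{D_l}}F/\dim D_l$, where $\Pi_{D_l}$ is the projection onto $D_l$. We claim that
\begin{equation}\label{eq:theta}
\theta_l\ge1/20 .
\end{equation}
When $F$ was appended, $\ip\rho F\ge\frac34\tr F/n_j\ge3/16$ by \eqref{eq:rankF}. Since $\norm F_2\le\sqrt n$, Lemma~\ref{lem:stable} shows that all later changes of $\ip\rho F$ add up to $o(1)$. Let $X_l$ be the last value of $X$ in stage $l$, or its present value if $l=j_*$. Then $\ip{\Pi_l+X_l}F/n_l\ge1/6$.

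By \eqref{eq:invariant}, both $\Pi_l$ and $\Pi_l-X_l$ dominate $\frac13(\Pi_l+X_l)$. For $l=j_*$ this gives $\theta_l\ge1/18$. For $l<j_*$, the change of $\ip\rho F$ at the end of stage $l$ is $o(1)$, and so
\[
\theta_l=\frac{\ip{2\Pi_l-2\Pi_{l+1}}F}{n_l}\ge\frac{\ip{\Pi_l-X_l}F}{n_l}-o(1)\ge\frac1{18}-o(1).
\]
This proves \eqref{eq:theta}.

\medskip\noindent\textbf{Step 3: second moments.}
Let $i\ne i'$. Some index in $\{i,\pi(i)\}$ does not belong to $\{i',\pi(i')\}$. Change the sign of the corresponding basis vector, and of one more vector of the same layer whose index is in neither pair. This preserves the distribution, negates $B_i$, and fixes $B_{i'}$. Hence
\begin{equation}\label{eq:uncorrelated}
\EE\ip{B_i}Q\ip{B_{i'}}Q=0\qquad\text{for every symmetric }Q.
\end{equation}

Now let $i\in I'\cap I_l$, so that $l\ge j$, and put $\nu=\dim D_l$. Given $f_i$, the vector $f_{\pi(i)}$ is uniform on the unit sphere of $D_l\cap f_i^\perp$. Thus $\EE B_i=0$, and
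\[
\EE\ip{B_i}Q^2=\EE\big(f_{\pi(i)}^TQf_i\big)^2\le\frac{\EE|Qf_i|^2}{\nu-1}\le\frac{\norm Q_2^2}{\nu(\nu-1)}\le\frac{2\norm Q_2^2}{n_J^2}.
\]
Summing over $i\in I'$ and over an orthonormal basis of $\mathcal Z$, and using \eqref{eq:uncorrelated}, we get $\EE\norm Z_2^2\le8\ell s_j/n_J^2$. By \eqref{eq:sizes}, this has two consequences:
\begin{equation}\label{eq:Z}
\EE\norm Z_2^2\le8\omega^2s_j=o(1)\,s_j,\qquad\eta^2\,\EE\norm Z_2^2\le\frac{8Jn}{n_J^2}=o(1).
\end{equation}

Next, $\norm{FB_iF}_2^2\ge\frac12|Ff_i|^2|Ff_{\pi(i)}|^2$. We have $\EE|Ff_i|^2=\theta_l$, and
\[
\EE\big(|Ff_{\pi(i)}|^2\,\big|\,f_i\big)=\frac{\theta_l\nu-|Ff_i|^2}{\nu-1}\ge\theta_l-\frac1\nu .
\]
Together with \eqref{eq:theta} and \eqref{eq:uncorrelated}, this gives $\EE\norm{FVF}_2^2\ge(\frac1{800}-o(1))s_j$. Subtracting the first bound in \eqref{eq:Z}, we obtain
\begin{equation}\label{eq:W}
\EE\norm W_2^2\ge s_j/900 .
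\end{equation}

\medskip\noindent\textbf{Step 4: concentration.}
We can write $V=OV^\circ O^T$ with a fixed matrix $V^\circ$. As $\norm{V^\circ}\le1$ and $\norm{V^\circ}_2\le\sqrt{s_j}$, the map $O\mapsto V$ is $2$-Lipschitz from $\norm\cdot_2$ to $\norm\cdot_2$, and $2\sqrt{s_j}$-Lipschitz from $\norm\cdot_2$ to $\norm\cdot_1$. So the functions $\norm W_2$, $\norm Z_2$ and $\ip XV/\sqrt{s_j}$ are $2$-Lipschitz.

By Proposition~\ref{prp:conc}, their variances are $o(1)$. Moreover, with probability at least $1-n^{-4}$, all three are within $C\sqrt{(\ln n)/n_J}=o(1)$ of their means. On this event, \eqref{eq:W}, \eqref{eq:Z} and $\EE V=0$ give
\[
\norm W_2^2\ge\frac{s_j}{1000},\qquad\eta\norm Z_2=o(1),\qquad|\ip XV|\le C\sqrt{\frac{s_j\ln n}{n_J}}\le C\omega\eta s_j .
\]
The last inequality uses $\eta^2s_jn_J\ge4^{-J}\Lambda$. For $\Delta=\eta W$ we conclude that
\begin{gather*}
\norm\Delta\le\eta\norm{FVF}+\eta\norm Z_2\le\frac18+o(1),\qquad\norm\Delta_2^2\le\eta^2\norm V_2^2\le\eta^2s_j,\\
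\ip{\Pi_j+X+\Delta}V=\ip XV+\eta\norm W_2^2\ge\frac{\eta s_j}{2000}=20\,\e s_j .
\end{gather*}
Thus $P$ is tiltable.
\end{proof}

Since $J\ge\frac1{24}\ln(\e^2dr)$ for large $d$, Lemmas~\ref{lem:time} and~\ref{lem:legal} prove Theorem~\ref{thm:strategy}.

\subsection{Back to greedy rules}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c=c_1\le1$. Since $M/\e^2=d^2/(\e^2dr)$, every $k$ in (iii) is at most $d^2$. Apply Theorem~\ref{thm:transfer} to the strategy of Theorem~\ref{thm:strategy}, with $K=d^2$ and $\delta=\e/M$. Then $|\mathcal F|\le3d^2$, and (a) gives (i) and (ii). Suppose that $\mathrm{err}_k\le\e$ for some $k\le K$. By (b),
\[
\Big\|\frac MkS_k-\id_d\Big\|\le\e+M\delta=2\e .
\]
Theorem~\ref{thm:strategy} with $\tau=k/M$ now yields $k>cM\e^{-2}\ln(\e^2dr)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
The upper bound follows from \eqref{eq:ivanov}. For the lower bound, let $d'=2\lfloor d/2\rfloor$ and $r=d'/2$. If $d$ is odd, a rule in dimension $d$, restricted to matrices of the form $A\oplus1$, is a rule in dimension $d'$ with the same errors. So we may work in dimension $d'$. For $d\ge d_0(\gamma)$ we have $\e^2d'r\ge d^\gamma\ge\ln^2d$, and Theorem~\ref{thm:strategy} applies.

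Suppose that a rule has $\mathrm{err}_N\le\e$ on all inputs. Use the second form of Theorem~\ref{thm:transfer}, with $K=N$ and $\delta=\e/M$. Since $\frac12\id_{d'}\in\conv\mathcal F$ and $M\ge2$, the family $M\mathcal F\cup\{0\}$ satisfies \eqref{eq:input}. As in the previous proof, $N/M>c_1\e^{-2}\ln(\e^2d'r)\ge c_1\gamma\e^{-2}\ln d$.
\end{proof}

\section{A faster rule for small errors}\label{sec:upper}

The rule of Theorem~\ref{thm:upper} first explores the input until the convex hull of its choices comes close to $\id_d$. After that it only repeats old choices. Exploration uses the centre-of-gravity method of Levin \cite{Lev65} and Newman \cite{New65}. Each explored matrix stays in the final sum, so we also have to control the error that exploration creates. For this we tilt the measure exponentially. Cutting-plane methods with a related control of accumulated loss appear in \cite{GGK21}.

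We use three standard facts.
\begin{enumerate}
\item[(F1)] For $1<q\le2$, one has $\frac12\big(\norm{G+H}_q^2+\norm{G-H}_q^2\big)\ge\norm G_q^2+(q-1)\norm H_q^2$ \cite{BCL94}.
\item[(F2)] Marginals of log-concave functions are log-concave. A density on $\R$ of the form $e^{-ax^2}g(x)$, with $a>0$ and $g$ log-concave, has variance at most $1/(2a)$ \cite{BL76}.
\item[(F3)] A real random variable $\xi$ with a log-concave density satisfies $\PP(\xi\ge\EE\xi)\le1-1/e$ \cite{LV07}.
\end{enumerate}

Let $D=d(d+1)/2$, and set
\[
p:=2\ln(2d),\quad q:=\frac p{p-1},\quad\beta:=14p,\quad\theta:=\frac\e{2M},\quad L:=D\ln\frac{4d}\e,\quad R:=10\sqrt{\beta L}.
\]
Write $X_t=(A_{i_t}-\id_d)/M$ and $Y_t=X_1+\dots+X_t$. Then $\norm{X_t}\le1$ and $\norm{X_t}_p\le d^{1/p}\le\sqrt e$. In the $D$-dimensional space of symmetric matrices, define
\[
\mathcal C_t:=\{G:\ip G{X_l}\ge0\text{ for all }l\le t\},\qquad\Phi_t:=\int_{\mathcal C_t}\exp\big(\ip G{Y_t}-\beta\norm G_q^2\big)\,dG .
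\]

Call a time $t$ \emph{unfinished} if $t=0$, or if every point of $\conv\{X_1,\dots,X_t\}$ has $p$-norm greater than $\theta$. At an unfinished time, $\mathcal C_t$ has nonempty interior. Let $\mu_t$ be the probability measure on $\mathcal C_t$ whose density is proportional to the integrand, and let $\bar G_t$ be its mean. The rule chooses $A_{i_{t+1}}$ to minimize $\ip{\bar G_t}A$. By \eqref{eq:input},
\begin{equation}\label{eq:cut}
\ip{\bar G_t}{X_{t+1}}\le0 .
\end{equation}

\begin{lem}\label{lem:explore}
If $t\ge1$ is unfinished, then $t\le80L$, and there are reals $w_1,\dots,w_t\ge1$ with
\[
\Big\|\sum_{l\in[t]}w_lX_l\Big\|_p\le R,\qquad\sum_{l\in[t]}w_l\le\frac R\theta .
\]
\end{lem}

\begin{proof}
We first bound $\Phi_t$ from above. Let $l\le t$, and let $\xi=\ip G{X_l}$, where $G$ has law $\mu_{l-1}$. Note that $X_l\ne0$. Since $\beta(q-1)\ge14\ge5\norm{X_l}_p^2$, fact (F1) shows that $G\mapsto\beta\norm G_q^2-5\ip G{X_l}^2$ is convex. By (F2), the density of $\xi$ is $e^{-5x^2}$ times a log-concave function. The same is true of its exponential tilts, so all of them have variance at most $1/10$. That is, the second derivative of $z\mapsto\ln\EE e^{z\xi}$ is at most $1/10$.

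By \eqref{eq:cut} we have $\EE\xi\le0$, and hence $\EE e^{2\xi}\le e^{1/5}$. The Cauchy--Schwarz inequality and (F3) give
\[
\frac{\Phi_l}{\Phi_{l-1}}=\EE\,e^\xi\mathbf 1_{\{\xi\ge0\}}\le\sqrt{e^{1/5}(1-1/e)}\le e^{-1/8}.
\]
Let $\mathcal B$ be the unit ball of $\norm\cdot_q$, and let $a=\sqrt{L/\beta}$. Then $\Phi_0=\vol(\mathcal B)\,\Gamma(1+D/2)\beta^{-D/2}\le\vol(\mathcal B)\,a^D$. Therefore
\begin{equation}\label{eq:Phi}
\Phi_t\le e^{-t/8}\vol(\mathcal B)\,a^D .
\end{equation}

We now bound $\Phi_t$ from below. By separation, there is $G_*\in\mathcal B$ with $\ip{G_*}{X_l}\ge\theta$ for all $l\le t$. As $A_{i_l}\succeq0$,
\[
\ip{G_*+\frac\e{4d}\id_d}{X_l}\ge\frac\e{4d}\cdot\frac{\tr A_{i_l}+d}M\ge\frac\e{4d}\norm{X_l}_p .
\]
So the ball $\mathcal B'=G_*+\frac\e{4d}\id_d+\frac\e{4d}\mathcal B$ lies in $\mathcal C_t\cap2\mathcal B$. Its volume is $e^{-L}\vol(\mathcal B)$.

Take any $G_0\in\mathcal C_t\cap\mathcal B$. The set $a(G_0+\mathcal B')$ lies in $\mathcal C_t$, and on it $\ip G{Y_t}\ge a\ip{G_0}{Y_t}$ and $\beta\norm G_q^2\le9L$. Integrating over this set and comparing with \eqref{eq:Phi}, we get
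\[
a\ip{G_0}{Y_t}+\frac t8\le10L .
\]
The choice $G_0=0$ gives $t\le80L$. In general we get $\ip{G_0}{Y_t}\le10L/a=R$. By duality for the distance to a finitely generated cone,
\[
\min_{z_1,\dots,z_t\ge0}\Big\|Y_t+\sum_{l\in[t]}z_lX_l\Big\|_p=\max_{G_0\in\mathcal C_t\cap\mathcal B}\ip{G_0}{Y_t}\le R .
\]
Take $w_l=1+z_l$ for a minimizer. Pairing $\sum_lw_lX_l$ with $G_*$ gives $\theta\sum_lw_l\le R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $R\le Cd\ln(2d/\e)$, we may assume that $N\ge4R/\theta$. By Lemma~\ref{lem:explore}, there is a last unfinished time $t\le80L$. Take the weights $w_1,\dots,w_t$ from the lemma (none if $t=0$), and put $w_{t+1}=1$. Their sum is at most $R/\theta+1\le N$; in particular, $t+1\le N$.

Some convex combination of $X_1,\dots,X_{t+1}$ has norm at most $\theta$. Adding a suitable multiple of it, we obtain reals $x_1,\dots,x_{t+1}\ge1$ with
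\[
\sum_lx_l=N,\qquad\Big\|\sum_lx_lX_l\Big\|\le R+1+N\theta .
\]

It remains to round the $x_l$. Their fractional parts $\{x_l\}$ add up to an integer $h\le81L$. If $h\ge1$, let $\bar X=\frac1h\sum_l\{x_l\}X_l$. The matrices $\id_d+\frac12(X_l-\bar X)$ satisfy \eqref{eq:input} with weights $\{x_l\}/h$ and norm bound $2$. By \eqref{eq:ivanov}, some sum of $h$ of the $X_l$, with repetitions, differs from $h\bar X$ by at most
\[
\max\big\{8\ln(2d),\,6\sqrt{2h\ln(2d)}\big\}\le2R .
\]
Hence there are integers $N_l\ge\lfloor x_l\rfloor\ge1$ with $\sum_lN_l=N$ and
\[
\Big\|\sum_lN_lX_l\Big\|\le4R+N\theta\le2N\theta=\frac{\e N}M .
\]

These integers can be selected as a function of the first $t+1$ choices. In the remaining steps the rule places the matrix $A_{i_l}$ first in its order $N_l-1$ times, for each $l\le t+1$. That matrix belongs to the input, so it is chosen. This is a greedy rule, and $\mathrm{err}_N\le\e$.
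\end{proof}

\section{Proof of the transfer principle}\label{sec:transfer}

The following lemma will make all weights positive.

\begin{lem}\label{lem:thicken}
For every resolution $\mathcal R$ and every $\delta>0$ there is a set $\mathcal R^+$ with $\mathcal R\subset\mathcal R^+\subset\mathcal P$ and $|\mathcal R^+|\le2d^2$ that has the following two properties. Each member of $\mathcal R^+$ is at distance less than $\delta/2$ from $\mathcal R$. The matrix $\frac rd\id_d$ is an interior point of $\conv\mathcal R^+$ in the affine space of symmetric matrices of trace $r$.
\end{lem}

\begin{proof}
Let $\mathcal N=\{P\in\mathcal P:\dist(P,\mathcal R)<\delta/2\}$. Suppose that $\frac rd\id_d$ is not an interior point of $\conv\mathcal N$. Then some nonzero symmetric $G$ with trace zero satisfies $\ip GP\ge0$ on $\mathcal N$.

For $O\in SO(d)$ near the identity, the numbers $\ip G{OPO^T}$, $P\in\mathcal R$, are nonnegative and add up to $\tr G=0$. So they vanish. They are real analytic in $O$, and hence vanish on the whole connected group $SO(d)$. Thus $\ip GP=0$ for all $P\in\mathcal P$. This is impossible, because the sum of the $r$ largest eigenvalues of $G$ is positive.

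By Steinitz's theorem, an interior point of the convex hull of a subset of $\R^\nu$ is interior to the convex hull of at most $2\nu$ points of that subset. Here $2\nu=d(d+1)-2$. Adding $\mathcal R$ to these points gives at most $d^2+2d-2\le2d^2$ projections.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
By compactness, there is a finite list of resolutions such that every resolution is, member by member, within $\delta/2$ of one on the list. Let $\Omega$ be the union of the sets $\mathcal R^+$ over this list. If a set $\mathcal A\subset\mathcal P$ contains a resolution, then $\{P\in\Omega:\dist(P,\mathcal A)<\delta\}$ contains one of the sets $\mathcal R^+$.

We construct $P_k'$ and $P_k$ by induction. Let $\mathcal A_k$ be the answer of the strategy to $P_1,\dots,P_{k-1}$, and put
\[
\mathcal F_k:=\{P_1',\dots,P_{k-1}'\}\cup\{P\in\Omega:\dist(P,\mathcal A_k)<\delta\}.
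\]
This set is finite and nonempty. Let $MP_k'$ be the least member of $M\mathcal F_k$ in the order that the rule assigns to $(MP_1',\dots,MP_{k-1}')$. If $P_k'=P_l'$ for some $l<k$, let $P_k=P_l$. Otherwise choose $P_k\in\mathcal A_k$ within $\delta$ of $P_k'$. This is a valid play, and $\mathcal F_1\supset\mathcal F_2\supset\cdots$.

Since the strategy is legal, $\mathcal F_K$ contains one of the sets $\mathcal R^+$. Let
\[
\mathcal F:=\mathcal R^+\cup\{P_1',\dots,P_K'\}.
\]
Then $\mathcal F$ contains a resolution, and $\frac rd\id_d$ lies in the relative interior of $\conv\mathcal F$. A relative interior point of the convex hull of a finite set is a convex combination of all its members with positive weights. This gives (a).

For every $k\le K$ we have $P_k'\in\mathcal F\subset\mathcal F_k$. So $MP_k'$ is also the least member of $M\mathcal F$ in the same order. By induction, the rule chooses $MP_1',\dots,MP_K'$ on the fixed family $M\mathcal F$, which gives (b).

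For the second form of the theorem, add $0$ to every $\mathcal F_k$, let the player pass whenever $P_k'=0$, and leave $0$ out of $\mathcal F$.
\end{proof}

\end{document}
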